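# When Serialization Solves Alesia: Pure-Strategy Thresholds in an All-Pay Tug of War

Claude

*Autonomous unpublished manuscript*

***Abstract*—Solvers for simultaneous-move games often start from the two serializations of the game, in which one player reveals each action first. When the two serialized values agree, no further search is needed. We ask when this happens in Alesia, a benchmark bidding game, and answer exactly for the symmetric start. On a field of radius $R\ge3$, with $N$ units per player, the values agree if and only if $N<\lfloor(13R-11)/2\rfloor$. This is also the condition for a pure optimal strategy to exist. We then locate the boundaries between win, draw and loss in the serialized game for unequal budgets, in two regimes. On long fields, away from the citadels and for budget differences $O(R)$, they follow an explicit piecewise linear formula up to $O(\log R)$ units. On a fixed field, they are given by trigonometric budget ratios up to a bounded number of units. The ratio at the center is $2\cos(\pi/(2R+1))$.**

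## I. Introduction

Heuristic search in a zero-sum stochastic game needs a lower and an upper bound on the value. A standard way to obtain them is *serialization*: one player is made to reveal each action before the other chooses [1], [2]. The resulting games are turn-based and require no linear programming. Their values sometimes coincide, in which case the heuristic has already solved the problem.

Buffet, Dibangoye, Saffidine and Thomas [1] observe both behaviors on Alesia [3], where two players spend units to push a marker along a field of radius $R$. Their algorithm HSVI+, which uses serialized bounds, stops after one playout on their three largest Alesia instances. It has to search on the six smaller ones, whose radii and budgets are

$$(2,8),\ (3,14),\ (4,20),\ (5,27),\ (6,33),\ (7,40).$$

This raises a question: *for which radii and budgets does serialization solve Alesia?*

We prove that, from the symmetric start, it does so exactly when the budget is below $N^*(R)$, where $N^*(2)=8$ and $N^*(R)=\lfloor(13R-11)/2\rfloor$ for $R\ge3$ (Theorem 1). The six budgets above turn out to be $N^*(2),\dots,N^*(7)$.

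The slope $13/2$ comes from one face of a piecewise linear surface. We determine that surface up to $O(\log R)$ units, for markers at distance of order $R$ from both citadels and budget differences $O(R)$ (Theorem 2). For a fixed field and arbitrary budgets, we determine the thresholds up to a constant depending on $R$ (Theorem 3). All three results concern the signs of the serialized values, so they hold for every positive discount factor.

Section II reviews earlier work, and Section III fixes the rules. Section IV reduces the serialized game to a two-variable recurrence and proves the theorems. Section V compares Theorem 1 with the published experiments, and Section VI lists open problems.

## II. Related Work

Alesia and its close relative Oshi-Zumo have mostly been studied by computation. Buro [4] computed optimal mixed strategies for Oshi-Zumo, completing an analysis by Kotani of the states where pure strategies suffice. Bošanský et al. [2] use serialized bounds to detect pure equilibria and prune the search, with Oshi-Zumo among their benchmarks. We know of no earlier formula for the sizes at which mixing becomes necessary in Alesia.

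In the terminology of bidding games [5], [6], Alesia is a tug of war with discrete *all-pay poorman* bidding: both bids are paid to the bank. For continuous bids, Avni, Ibsen-Jensen and Tkadlec [6] characterize the budget ratios needed to win surely by a local recurrence, and show that these ratios can be irrational. This is the closest theoretical work. The ratios of Theorem 3 solve their recurrence on a path; our contribution there is the closed form and the bounded error for integer bids. Related ratios appear for mean-payoff objectives [7] and multi-battle contests [8]. Budget ratios cannot capture Theorems 1 and 2, where the unit cost of bidding and of outbidding affects the leading term.

Discrete bidding has been analyzed under other payment rules. Develin and Payne [9] solve tug of war when the winner pays the loser, and Menz, Wang and Xie [10] study games in which both players pay each other. When only the winner pays the bank, Avni et al. [11] compare discrete and continuous thresholds and obtain closed forms in special cases, including very short tugs of war. Here both players pay the bank, and the field can be arbitrarily long.

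Our bounds are proved by exhibiting functions that a monotone recurrence can only improve. This is the usual idea behind uniformly improvable bounds [12], [1].

## III. Background

### A. Alesia

Fix $R\ge2$ and let $M=2R$. As in the state count of [1], the marker has $2R+1$ positions. We number them $0,\dots,M$ and take the two end positions to be the citadels, with Player 1's at $0$. A state $(y,a,b)$ gives the marker's position and the units of Players 1 and 2.

In each round the players simultaneously bid integers $i\le a$ and $j\le b$. A player who has units must bid at least 1, and a player who has none bids 0. The next state is

$$(y+\operatorname{sgn}(i-j),\ a-i,\ b-j).$$

Player 1 receives $+1$ if the marker reaches $M$ and $-1$ if it reaches $0$, and the game then ends. Otherwise it ends in a draw when both budgets are exhausted. Rewards are discounted by $\gamma\in(0,1]$.

We write $V^*$ for the value. The *symmetric start* is $s_0=(R,N,N)$, where $V^*(s_0)=0$.

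### B. Serialization

Let $L$ be the value when Player 1 reveals each bid first, and $U$ the value when Player 2 does. Then $L\le V^*\le U$, and by symmetry

$$U(y,a,b)=-L(M-y,b,a).$$

It therefore suffices to study $L$. Since transitions are deterministic, $L$ is also the best security level of a pure strategy of Player 1 in the simultaneous game.

Say that Player 1 *secures* $\theta$ if, bidding first, he can force the final position to be at least $\theta$. Then $L\ge0$ if and only if he secures $1$, and $L>0$ if and only if he secures $M$. Neither condition involves $\gamma$.

We write $x_+=\max(x,0)$.

## IV. Thresholds and Proofs

### A. Reduction to Two Variables

For a target $\theta\in\{1,M\}$, define the *margin*

$$w=y+a-b-\theta+1 .$$

A round with bids $i,j$ changes $(y,w)$ as follows:

- if $j>i$, to $(y-1,\ w+(j-i-1))$;
- if $j=i$, not at all;
- if $j<i$, to $(y+1,\ w-(i-j-1))$.

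Against a bid $i=m+2$, Player 2 has two natural replies. He can *outbid* with $m+3$, which gains a step and preserves the margin. He can also *concede* with a bid of 1, which loses a step and lowers the margin by $m$.

For integers $w\ge1$, set $C(0,w)=0$ and $C(M-1,w)=\infty$. For $1\le y\le M-2$, set

$$C(y,w)=\max_{0\le m<w}\ \min\{\,C(y-1,w)+m,\ \ C(y+1,w-m)+4\,\},\tag{1}$$

where the second entry is omitted when $m=0$. We call the two entries the *outbid entry* and the *concede entry*.

Unless stated otherwise, inductions run on $(w,y)$ in lexicographic order. Such an induction shows that $C$ is well defined, finite for $y\le M-2$, and nondecreasing in both variables. Put

$$B(y,w)=3y+C(y,w).$$

**Lemma 1.** *Let $0\le y\le M-1$ and $\theta\in\{1,M\}$. Player 1 secures $\theta$ from $(y,a,b)$ if and only if $w\ge1$ and $b<B(y,w)$.*

*Proof.* Both conditions fail at $y=0$, so let $y\ge1$.

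*Nonpositive margin.* Suppose $w\le0$. If $\theta=1$, then $b-a\ge y$, and Player 2 wins by bidding $i+1$ in $y$ consecutive rounds.

If $\theta=M$, then $a-b<M-y$. Player 2 copies Player 1's bids as long as he can. If Player 1 runs out of units during this phase, he never advances. Otherwise he eventually bids more than Player 2 owns. He then advances one step and has at most $a-b-1$ units left, so he cannot reach $M$.

*Boundary cases.* From now on $w\ge1$.

- If $a=0$, then $y-b\ge\theta$, so the target is secured, and $b<y\le B(y,w)$.
- If $b=0$, then $y+a\ge\theta$, so bidding 1 repeatedly secures the target, and $b<B(y,w)$.
- If $y=M-1$, Player 1 bids $a$. Either he wins at once, or the margin does not decrease and the case $a=0$ applies.

For the remaining states we use induction on $a+b$. By (1),

$$B(y,w)=\max_{0\le m<w}\min\{B(y-1,w)+m+3,\ B(y+1,w-m)+1\},$$

with the same convention for $m=0$.

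*Sufficiency.* Suppose $b<B(y,w)$. Player 1 takes a maximizing $m$ and bids $i=\min(m+2,a)$. If $i=a$ and $j\ge i$, the case $a=0$ applies. There are three other possibilities.

- If $j=i$, then $y$ and $w$ are unchanged and $b$ decreases.
- If $j>i=m+2$, the margin does not decrease and $b-j<B(y-1,w)$. In particular, no such bid is legal when $y=1$.
- If $j<i$, the new margin is at least $w-m\ge1$, and $b-j<B(y+1,w-m)$. For $m=0$, this inequality follows from monotonicity in $y$.

In each case the induction hypothesis applies.

*Necessity.* Suppose $b\ge B(y,w)$. If $i\le2$, Player 2 bids $i+1$ and keeps at least $B(y-1,w)$ units. If $i=m+2$ with $m\ge w$, he concedes and the margin becomes nonpositive. If $i=m+2$ with $1\le m<w$, then

$$b-m-3\ge B(y-1,w)\quad\text{or}\quad b-1\ge B(y+1,w-m).$$

He outbids in the first case and concedes in the second. By induction, Player 1 cannot secure $\theta$ afterwards. □

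### B. The Symmetric Start

Let $C_\infty$ be defined by $C_\infty(0,w)=0$ and by (1) for all $y\ge1$, with no far citadel. Induction gives

$$C\ge C_\infty,\qquad C(y,w)=C_\infty(y,w)\ \text{ if } y+w\le M-1,\tag{2}$$

because no entry of (1) increases $y+w$. It also gives $C_\infty(y,w)\le4(w-1)$.

Table I lists the first seven rows of $C_\infty$, each obtained from the preceding ones by (1). Every row stays constant after reaching $4(w-1)$.

TABLE I: Values of $C_\infty(y,w)$.

| $w\backslash y$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| 2 | 1 | 2 | 3 | 4 | 4 | 4 | 4 | 4 | 4 | 4 | 4 | 4 |
| 3 | 2 | 4 | 5 | 6 | 7 | 8 | 8 | 8 | 8 | 8 | 8 | 8 |
| 4 | 3 | 5 | 7 | 8 | 9 | 10 | 11 | 12 | 12 | 12 | 12 | 12 |
| 5 | 4 | 7 | 9 | 11 | 12 | 13 | 14 | 15 | 16 | 16 | 16 | 16 |
| 6 | 4 | 7 | 10 | 12 | 14 | 15 | 16 | 17 | 18 | 19 | 20 | 20 |
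| 7 | 5 | 9 | 12 | 14 | 16 | 18 | 19 | 20 | 21 | 22 | 23 | 24 |

**Lemma 2.** *Let $g(w)=\lfloor(5w-11)/2\rfloor$. For $w\ge3$ and all $y\ge0$, we have $C_\infty(y,w)\le y+g(w)$, with equality at $y=w$.*

*Proof.* Table I covers $w=3$ and $w=4$.

*Upper bound.* Let $w\ge5$ and $y\ge1$, and use induction. For $m\le1$, the outbid entry is at most $y+g(w)$. For $m\ge2$, the concede entry is at most

$$C_\infty(y+1,w-2)+4\le y+5+g(w-2)=y+g(w).$$

*Lower bound.* For $w\ge4$, define

$$y_1(w)=\Big\lceil\frac{3w+3}2\Big\rceil,\quad y_2(w)=w,\quad y_3(w)=w-4,\quad y_4(w)=\Big\lfloor\frac{w-3}2\Big\rfloor .$$

These numbers are nonincreasing in the index and nondecreasing in $w$, and their sum is $4w-4$. Let

$$D(y,w)=\sum_{p=1}^4\min\{y,y_p(w)\}.$$

Since $D(w,w)=w+g(w)$, it suffices to prove $C_\infty\ge D$.

For $w=4,5,6,7$, the values of $D$ at $y=1,\dots,w$ are

$$(2,4,6,8),\quad(4,6,8,10,12),\quad(4,7,9,11,13,15),\quad(4,8,11,13,15,17,19).$$

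They do not exceed those in Table I, and for $y>w$ the two functions agree.

Now let $w\ge8$, $y\ge1$, and $m=D(y,w)-D(y-1,w)\in\{0,\dots,4\}$. By induction, the outbid entry for this $m$ is at least $D(y,w)$. If $m\ge1$, we also need

$$\sum_{p=1}^4\Big[\min\{y,y_p(w)\}-\min\{y+1,y_p(w-m)\}\Big]\le4 .$$

Each bracket is nondecreasing in $y$, and $y\le y_m(w)$. It is therefore enough to take $y=y_m(w)$.

- For $m=1$, the sum is $(4w-4)-(4w-8)=4$.
- For $m=2$, the brackets are $-1,\,2,\,2,\,1$.
- For $m=3$, they are at most $-1,\,-1,\,3,\,2$.
- For $m=4$, they are at most $-1,\,-1,\,4,\,2$.

Each sum is at most 4. □

**Theorem 1.** *Let $N^*(2)=8$, and let*

$$N^*(R)=\Big\lfloor\frac{13R-11}{2}\Big\rfloor\qquad(R\ge3).$$

*If $N<N^*(R)$, then $L(s_0)=U(s_0)=0$, and both players have pure optimal strategies from $s_0$. If $N\ge N^*(R)$, then $L(s_0)<0<U(s_0)$, and every pure strategy loses to some reply.*

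*Proof.* At $s_0$, the margin is $1-R\le0$ for $\theta=M$ and $R$ for $\theta=1$. By Lemma 1, $L(s_0)\le0$, with equality exactly when $N<3R+C(R,R)$. Also $U(s_0)=-L(s_0)$.

Consider (1) at $(R,R)$. By (2), the terms with $m\ge2$ are the same for $C$ and $C_\infty$. The terms with $m\le1$ are at most $C_\infty(R-1,R)+1$. This is at most $C_\infty(R,R)$, by Lemma 2 when $R\ge3$ and by Table I when $R=2$.

Hence $C(R,R)=C_\infty(R,R)$. The threshold is $6+2=8$ for $R=2$, and $4R+g(R)=N^*(R)$ for $R\ge3$. □

### C. Long Fields

We now allow other positions and unequal budgets, so that the far citadel matters. For integers $k\ge1$, define

$$A_k(y,w)=(k-1)y+\Big(1+\frac3k\Big)w,\qquad T_k(y,w)=\Big(y+\frac wk-\frac{(k+4)M}5\Big)_+,$$

and $P_k=A_k+T_k$. The function $A_k$ corresponds to a Player 2 who outbids when $m<k$ and concedes otherwise. The term $T_k$ is his additional cost when conceding brings the marker close to his own citadel.

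We also use

$$w_k=\frac{k(k+1)M}5\quad(k\ge0),\qquad Q_k(w)=\frac{4(k-1)M}5+\Big(1+\frac4k\Big)w,$$

and $Q=\min_kQ_k$. Four facts hold for $y\le M$.

- **(F1)** We have $T_k=(y-M+(w-w_{k-1})/k)_+$. Thus $T_k=0$ when $w\le w_{k-1}$.
- **(F2)** We have $P_k(M,w)\ge Q_k(w)$, by dropping the positive part in (F1).
- **(F3)** We have $Q=Q_k$ on $[w_{k-1},w_k]$, since $Q_{k+1}-Q_k=4(w_k-w)/(k(k+1))$.
- **(F4)** We have $P_k(y,w_k)\ge P_{k+1}(y,w_k)$. Indeed, at $w=w_k$, dropping the positive part in $P_k$ gives exactly $A_{k+1}$, and $T_{k+1}=0$.

The next two lemmas give upper bounds. The first propagates a bound from one position to all lower ones.

**Lemma 3.** *Let $h\le M-2$ and $E\ge0$. If $C(h,w)\le P_k(h,w)+E$ for all $w\le W$, then $C(y,w)\le P_k(y,w)+E$ for all $y\le h$ and $w\le W$.*

*Proof.* The claim holds at $y=0$ and $y=h$. Between them, use induction in (1). If $m<k$, then $P_k(y-1,w)+m\le P_k(y,w)$. If $m\ge k$, then

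$$A_k(y+1,w-m)+4=A_k(y,w)+(1+3/k)(k-m)\le A_k(y,w),$$

and $T_k(y+1,w-m)\le T_k(y,w)$. □

The second shows that Player 2 can keep the marker from passing a given position, by outbidding geometrically larger bids as it approaches. This raises the coefficient of $w$ from $1+3/k$ to $1+4/k$.

**Lemma 4.** *Let $W\ge2$, $v\ge0$ and $E\ge0$. Let $\ell,h$ be integers with $k+\log_{1+2/k}W\le\ell\le h\le M-2$. Suppose that $C(y,w)\le(k-1)y+E$ for $y\le h$ and $w\le v$. Then, for $y\le h-\ell$ and $v<w\le W$,*

$$C(y,w)\le(k-1)y+E+k+3+(1+4/k)(w-v).$$

*Proof.* Put $q=1+4/k$. Let $u_x=k$ for $x\le h-\ell$, and $u_{x+1}=\lfloor qu_x\rfloor-3$ for $x\ge h-\ell$. For every $x$,

$$u_{x+1}+3\le qu_x.$$

From $h-\ell$ on, each step increases $u_x$ by at least 1. Once $u_x\ge2k$, each step multiplies it by at least $1+2/k$. Thus $u_h\ge W$.

We prove by induction that, for $y\le h$ and $v<w\le W$,

$$C(y,w)\le\Psi(y,w):=E+k+3+\sum_{x=1}^y(u_x-1)+q(w-v).$$

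This is clear at $y=0$. If $m<u_y$, the outbid entry is at most $\Psi(y,w)$.

If $m\ge u_y$, then $y<h$, because $m<W\le u_h$. When $w-m>v$, the concede entry is at most

$$\Psi(y,w)+u_{y+1}+3-qm\le\Psi(y,w).$$

When $w-m\le v$, it is at most $(k-1)(y+1)+E+4\le\Psi(y,w)$.

For $y\le h-\ell$, the function $\Psi$ is the stated bound. □

For the lower bound, the pieces $A_j$ must be modified so that their minimum vanishes at $y=0$ and changes slope slowly. Define

$$S_j(w)=(\sqrt w-3j)_+^2,\qquad G_j(w)=(1+3/j)\max\{w-60j^3,\ S_j(w)\},$$

$$\tilde A_j(y,w)=(j-1)y+G_j(w),\qquad \tilde P_j=\tilde A_j+T_j .$$

The sequence $G_j(w)$ is nonnegative and nonincreasing in $j$, and it vanishes when $9j^2\ge w$. Moreover,

$$0\le P_j-\tilde P_j\le240j^3.\tag{3}$$

The maximum in the definition of $G_j$ is 1-Lipschitz in $w$. Hence, for $0\le m<w$,

$$\tilde A_j(y+1,w-m)+4\ \ge\ \tilde A_j(y,w)+(1+3/j)(j-m).\tag{4}$$

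**Lemma 5.** *If $j\ge2$ and $G_j(w)>0$, then $G_{j-1}(w)-2G_j(w)+G_{j+1}(w)\ge5$.*

*Proof.* Write $q_j=1+3/j$. It suffices to bound the second difference of a branch attaining the maximum at $j$.

Suppose that $S_j$ attains it, so that $x=\sqrt w-3j>0$. Then

$$S_{j-1}-2S_j+S_{j+1}=(x+3)^2-2x^2+(x-3)_+^2\ge9.$$

The second difference of $q_jS_j$ equals

$$q_j(S_{j-1}-2S_j+S_{j+1})+(q_{j-1}-q_j)S_{j-1}-(q_j-q_{j+1})S_{j+1}.$$

This is at least 9, since $q_j$ is decreasing and convex and $S_{j-1}\ge S_{j+1}$.

Otherwise $w-60j^3>S_j\ge w-6j\sqrt w$, so $w>100j^4$. The second difference of $q_j(w-60j^3)$ is then

$$\frac{6w}{j^3-j}-60(6j+6)\ge600j-540j\ge5.\qquad\square$$

**Lemma 6.** *Let $J\ge1$, $M\ge6$ and $\kappa=240J^3+10J$. For $y\le M-1$ and $1\le w\le w_J$,*

$$C(y,w)\ge\min_{j\ge1}\tilde P_j(y,w)-\kappa J.$$

*Proof.* Let $k(w)$ be the index $k$ with $w_{k-1}<w\le w_k$, and let

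$$\Phi(y,w)=\min_{j\ge k(w)}\tilde P_j(y,w).$$

We prove by induction that $C(y,w)\ge\Phi(y,w)-\kappa k(w)$. This holds at $y=M-1$, where $C=\infty$; at $y=0$, where $\Phi=0$; and at $w=1$, where $\Phi\le5$.

At any other point, write $k=k(w)$. Then $w>k$. By (F1), $\tilde P_j(\cdot,w)=\tilde A_j(\cdot,w)$ for $j>k$. Choose $m\ge k$ so that $m+1$ is the smallest minimizer of $\tilde A_j(y-1,w)$ over $j\ge k+1$.

The minimum defining $\Phi(y-1,w)$ is attained by $\tilde P_k$ or by $\tilde A_{m+1}$. Both have slope at most $m$ in $y$. Therefore

$$\Phi(y-1,w)+m\ge\Phi(y,w),$$

which handles the outbid entry. It remains to check that $m<w$ and to bound the concede entry.

*Case $m>k$.* By minimality of $m+1$, we have $G_m(w)-G_{m+1}(w)>y-1\ge0$. In particular $G_m(w)>0$, so $m<w$.

Lemma 5 now gives $G_j(w)-G_{j+1}(w)>y+4$ for all $1\le j<m$. Consequently

$$\tilde A_j(y,w)\ge\tilde A_m(y,w)+4(m-j)\qquad(j<m).$$

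Combining this with (4), we get for every $j\ge1$

$$\tilde A_j(y+1,w-m)+4\ge\tilde A_{\max(j,m)}(y,w)\ge\Phi(y,w).$$

Thus $\Phi(y+1,w-m)+4\ge\Phi(y,w)$. This suffices because $k(w-m)\le k$.

*Case $m=k$.* For $j\ge k$ we have $T_j(y+1,w-k)\ge T_j(y,w)$. So (4) gives

$$\tilde P_j(y+1,w-k)+4\ge\Phi(y,w)\qquad(j\ge k).$$

This suffices if $k(w-k)=k$.

Otherwise $k\ge2$ and $k(w-k)=k-1$, since $w_{k-1}-w_{k-2}\ge k$. The point $w-k$ is then within $k$ of $w_{k-1}$. Each $P_j$ is 5-Lipschitz in $w$, so (F4) and (3) give

$$\tilde P_{k-1}(y+1,w-k)\ge\tilde P_k(y+1,w-k)-\kappa.$$

Hence $\Phi(y+1,w-k)+4\ge\Phi(y,w)-\kappa$. This loss is offset by the decrease of the index from $k$ to $k-1$. □

**Theorem 2.** *Let*

$$F(y,w)=\min_{k\ge1}\left[(k+2)y+\Big(1+\frac3k\Big)w+\Big(y+\frac wk-\frac{(k+4)M}{5}\Big)_+\right].$$

*For every $K\ge2$ there is a constant $c$ such that, for all sufficiently large $M$, all $y$ with $M/K\le y\le M-M/K$, and all $1\le w\le KM$,*

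$$F(y,w)-c\ \le\ B(y,w)\ \le\ F(y,w)+c\log M .$$

*In this range, Player 1 secures his target if $b<F(y,w)-c$, and does not if $b\ge F(y,w)+c\log M$.*

*Proof.* We must compare $C$ with $\min_kP_k$. All implied constants depend only on $K$. Fix $J$ with $J(J+1)\ge5K$, so that $w_J\ge KM$.

In the stated range, both $P_k$ and $\tilde P_k$ are at least $(k-1)M/K$, while $\tilde P_1\le P_1\le5KM$. Their minima over $k$ are therefore attained at indices at most $5K^2+1$. The lower bound now follows from Lemma 6 and (3).

For the upper bound, put

$$\ell=J+\lceil\log_{1+2/J}w_J\rceil=O(\log M),\qquad h_k=M-2-k\ell.$$

We show by induction on $k=0,\dots,J$ that

$$C(h_k,w)\le Q(w)+O(\ell)\qquad(1\le w\le w_k).\tag{5}$$

There is nothing to prove for $k=0$. Assume (5) for $k-1$. Monotonicity in $y$ gives (5) for $k$ when $w\le w_{k-1}$.

By (F2), $Q(w)\le P_k(h_{k-1},w)+O(\ell)$. Lemma 3 and (F1) then give, for $y\le h_{k-1}$ and $w\le w_{k-1}$,

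$$C(y,w)\le(k-1)y+(1+3/k)w_{k-1}+O(\ell).$$

Apply Lemma 4 with $h=h_{k-1}$, $v=w_{k-1}$ and $W=w_J$. For $w_{k-1}<w\le w_k$, it yields

$$\begin{aligned}C(h_k,w)&\le(k-1)M+(1+3/k)w_{k-1}+(1+4/k)(w-w_{k-1})+O(\ell)\\&=Q_k(w)+O(\ell).\end{aligned}$$

By (F3), this proves (5).

Finally, (5) for $k=J$, (F2) and Lemma 3 give $C\le P_k+O(\ell)$ for every $k\le5K^2+1$, on the range $y\le h_J$, $w\le w_J$. For large $M$, this range contains the stated one. □

**Corollary 1.** *If $0<y\le3M/5$, then*

$$F(y,w)=\min_{k\ge1}\,[(k+2)y+(1+3/k)w],$$

*which does not depend on the length of the field.*

*Proof.* If $k$ minimizes $A_k$, then $A_k\le A_{k+1}$ gives $w/k\le(k+1)y/3$. Hence $y+w/k\le(k+4)y/3\le(k+4)M/5$, and $T_k=0$. □

At $y=w=R$, the minimum is attained at $k=2$ and equals $13R/2$, in agreement with Theorem 1.

### D. Large Budgets on a Fixed Field

When the budgets are large compared with the field, only their ratio matters to leading order.

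**Theorem 3.** *Fix $R\ge2$. Let $\alpha=\pi/(2R+1)$ and*

$$\rho_y=2\cos\alpha\ \frac{\sin((y+1)\alpha)}{\sin(y\alpha)}\qquad(1\le y\le M-1).$$

*There is a constant $c$, depending only on $R$, such that $L(y,a,b)>0$ whenever $a\ge\rho_yb+c$, and $L(y,a,b)<0$ whenever $a\le\rho_yb-c$. At the center, $\rho_R=2\cos(\pi/(2R+1))$.*

*Proof.* The sequence $\rho_y=2\cos\alpha\,(\cos\alpha+\sin\alpha\cot y\alpha)$ decreases strictly from $\rho_1=4\cos^2\alpha$ to $\rho_{M-1}=1$. The case $y=M-1$ is thus contained in Lemma 1. The value of $\rho_R$ follows from $\sin((R+1)\alpha)=\sin(R\alpha)$.

Put $\beta_0=0$ and $\beta_y=1/(\rho_y-1)$ for $1\le y\le M-2$. The sine addition formula gives $\rho_{y+1}=\rho_1(1-1/\rho_y)$. Hence $\rho_{y+1}(1+\beta_y)=\rho_1$ for $0\le y\le M-2$. For $1\le y\le M-2$, it follows that

$$\beta_y\rho_{y+1}=\rho_1/\rho_y=1+\beta_{y-1}.$$

With $\mu_y=\beta_y-\beta_{y-1}>0$, this becomes

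$$\mu_{M-2}=1,\qquad \beta_{y+1}(1-\mu_y)=\beta_y\quad(y<M-2).$$

Choose positive integers $r_{M-2},\dots,r_1$, in that order, with $\beta_{y+1}r_y\ge r_{y+1}+5$ for $y<M-2$. Let $e_y=e_0+\sum_{x=1}^y(r_x+1)$, where $e_0$ is a large constant. We prove by induction that

$$|C(y,w)-\beta_yw|\le e_y\qquad(0\le y\le M-2).$$

The case $y=0$ is immediate.

*Upper bound.* If $m\le\mu_yw+r_y$, the outbid entry is at most $\beta_yw+e_y$. Otherwise $y<M-2$, and the concede entry is at most

$$\beta_yw-\beta_{y+1}r_y+e_{y+1}+4\le\beta_yw+e_y.$$

*Lower bound.* Take $m=\lfloor\mu_yw\rfloor-r_y<w$. If $m<1$, then $w$ is bounded in terms of $R$, and a large $e_0$ covers this case. Otherwise the outbid entry is at least $\beta_yw-e_y$. The concede entry is either infinite or at least

$$\beta_yw+\beta_{y+1}r_y-e_{y+1}\ge\beta_yw-e_y.$$

Thus $B(y,w)=w/(\rho_y-1)+O(1)$, with constants depending on $R$. Since $w=a-b+O(1)$ for both targets, Lemma 1 completes the proof. □

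## V. Comparison with Published Experiments

We ran no new experiments. Table II sets Theorem 1 beside the Alesia rows of [1, Table III].

TABLE II: Published Alesia instances and the threshold of Theorem 1.

| $R$ | 2 | 3 | 4 | 5 | 6 | 7 | 50 | 60 | 70 |
|---|---|---|---|---|---|---|---|---|---|
| Units in [1] | 8 | 14 | 20 | 27 | 33 | 40 | 30 | 35 | 40 |
| $N^*(R)$ | 8 | 14 | 20 | 27 | 33 | 40 | 319 | 384 | 449 |
| HSVI+ playouts in [1] | 10 | 23 | 90 | 221 | 310 | 397 | 1 | 1 | 1 |

A single playout occurs in exactly the instances below the threshold. Each of the first six budgets is the smallest one that requires mixing at its radius. The authors of [1] do not say how they chose these budgets, but the agreement suggests that they located the first thresholds by computation.

Theorem 1 continues this family to every radius. At radius 70, for example, mixing first becomes necessary at 449 units. The theorem concerns exact values, so a solver with a positive tolerance may also stop immediately above the threshold, if discounting makes the remaining gap small enough.

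## VI. Conclusion and Future Work

The signs of the serialized values of Alesia are governed by one recurrence in the marker's position and the margin. We solved it exactly at the symmetric start, up to a logarithmic error in the interior of long fields with margins $O(R)$, and up to a bounded error on each fixed field. Three questions remain.

*a) The logarithmic term:* The upper bound in Theorem 2 loses $O(\log M)$ because Player 2 needs room to raise his bids near his own citadel. We have not shown that this loss is necessary.

*b) Intermediate margins:* Theorems 2 and 3 do not give a uniform description when both $R$ and $w/R$ tend to infinity.

*c) Other rewards:* In Alesia2 [1], every round yields a reward that depends on the position. The sign of the serialized value is then no longer a question about the final position, so Lemma 1 would need a quantitative replacement.
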